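# Semidefinite Partially-Ordered Knapsack and Scheduling on Orders of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of scheduling precedence-constrained jobs on one machine to minimize the sum of weighted completion times. When every job has at most $d$ predecessors, the best approximation ratio previously known to us is $2-2/(d+1)$. We give a randomized algorithm, running in expected polynomial time, whose ratio is $2-(4/3-o(1))\ln\ln d/\ln d$ as $d\to\infty$. It applies more generally when the predecessors of each job can be covered by $d$ chains. Assuming the Small-Set Expansion Hypothesis, we show that the ratio $2-(2+o(1))\ln\ln d/\ln d$ is NP-hard to achieve, even with at most $d$ predecessors per job. Under that hypothesis the approximation threshold is therefore $2-\Theta(\log\log d/\log d)$. The algorithm rounds a semidefinite relaxation of the *partially-ordered knapsack* problem. We prove, unconditionally, that the constant $4/3$ is exact for the lower bound that this relaxation provides.

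## 1 Introduction

Let $P=(N,\prec)$ be a poset of *jobs*, where job $j$ has a rational processing time $p_j\ge0$ and a rational weight $w_j\ge0$. For $S\subseteq N$ we write $p(S)$ and $w(S)$ for the corresponding sums. The *predecessors* of $j$ are all the jobs $i\prec j$, immediate or not. An *ideal* is a set that contains the predecessors of each of its members.

The problem $1|prec|\sum w_jC_j$ asks for a linear extension of $P$ that minimizes the weighted sum of completion times. The *partially-ordered knapsack* problem (POK) asks for an ideal of maximum weight within a given bound on processing time.

Several 2-approximations are known for $1|prec|\sum w_jC_j$ (see, e.g., [8]). There is no PTAS unless NP has randomized subexponential algorithms [3], and the factor 2 is optimal under a variant of the Unique Games Conjecture [5]. Attention has therefore turned to the question of how far below 2 one can go on restricted orders.

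Two approaches have been used. Woeginger [22] and Kolliopoulos and Steiner [13] derived scheduling algorithms from algorithms for POK. The latter authors also identified an obstacle. The difficult scheduling instances are the indecomposable ones, and on these the linear relaxation of POK has an optimal solution in which all variables are equal [13, Theorem 6.1].

The second approach treats scheduling as a case of vertex cover [9, 1]. In this way Ambühl, Mastrolilli, Mutsanas and Svensson [2] obtained the ratio $2-2/(d+1)$ when every job has at most $d$ predecessors, or every job has at most $d$ successors. The same ratio appears in [10] for the special case of minimum latency set cover on $d$-uniform hypergraphs.

In this paper we return to the first approach and overcome the obstacle with a semidefinite relaxation. Throughout,
$$\ell=\frac{\ln\ln d}{\ln d},$$
and $o(1)$ refers to $d\to\infty$.

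*Orders of bounded local width.* We say that $P$ has *local width* at most $d$ if its comparability graph can be oriented so that no job has $d+1$ pairwise incomparable out-neighbours. This includes both bounded-degree classes of [2] and all orders with a $d$-degenerate comparability graph. It also includes orders of unbounded height and degree in which the predecessors of each job lie on $d$ chains.

For these orders we obtain the ratio $2-(4/3-o(1))\ell$ in expected polynomial time (Theorem 4.1). Thus a fixed improvement over 2 is available for exponentially larger $d$ than in [2]. The result is asymptotic, and we claim no improvement for small $d$.

Part of this range can be reached by combining known results. In the vertex cover graph of [9, 1], two incomparable pairs $(i,j)$ and $(k,l)$ are adjacent when $k\preceq j$ and $i\preceq l$. If each job has at most $d$ predecessors *and* at most $d$ successors, this graph has degree at most $(d+1)^2$, and Halperin's algorithm [11] gives $2-(1-o(1))\ell$. When only the number of predecessors is bounded, the graph has unbounded degree and that guarantee does not apply.

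*Lower bounds.* Assuming the Small-Set Expansion Hypothesis of Raghavendra and Steurer [19], we prove that the ratio $2-(2+o(1))\ell$ is NP-hard to achieve on bipartite orders with at most $d$ predecessors per job (Theorem 6.2). The constants $4/3$ and $2$ do not match. We show that $4/3$ cannot be improved by any analysis that uses only our lower bound on the optimum (Theorem 5.1). Bonnet [6] has recently proved NP-hardness of approximation for several problems that previously required this hypothesis. We do not know whether it can be removed here.

*Techniques.* Rounding at a high Gaussian threshold and then deleting conflicts is due to Karger, Motwani and Sudan [12] and Halperin [11]. The corresponding hardness for bounded-degree vertex cover is in [4], and a logarithmic dependence on degree also occurs for vertex expansion [14]. In our setting the rounding must produce two large sets at once, one of early weight and one of late processing time. Indecomposability confines the relevant variables to a narrow window, and a quadratic knapsack constraint makes the two sets nearly independent. Along each chain the rounding is a Brownian bridge, so a whole chain costs no more than one neighbour, up to a constant factor.

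The hardness proof follows the framework of Raghavendra, Steurer and Tulsiani [20], which Manurangsi [15] adapted to bicliques. We use noise that deletes information and thereby only moves a job earlier in the intended schedule.

The paper is organized as follows. Section 2 introduces the relaxation and Section 3 rounds it. Section 4 derives the scheduling algorithm. Section 5 determines the gap of the relaxation, and Section 6 proves the hardness result.

## 2 A semidefinite relaxation for POK

Call an instance *indecomposable* if it is scaled so that $p(N)=w(N)=1$ and
$$w(I)\le p(I)\quad\text{for every ideal } I. \tag{1}$$
This is the notion of [13], except that we allow ties.

For a capacity $s\in[0,1]$, the program $SDP(s)$ has a unit vector $v_0$ and a vector $v_j$ for each job:

$$\text{maximize}\ \sum_{j\in N}w_jx_j$$
$$x_j=\langle v_0,v_j\rangle=\|v_j\|^2\quad\text{for } j\in N \tag{2}$$
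$$\langle v_i,v_j\rangle=x_j\quad\text{for } i\prec j \tag{3}$$
$$\Big\|\sum_{j\in N}p_jv_j\Big\|^2\le s^2. \tag{4}$$

Let $f(s)$ be its optimum, which is nondecreasing in $s$. An ideal $I$ with $p(I)\le s$ gives a feasible solution of value $w(I)$: take $v_j=v_0$ for $j\in I$ and $v_j=0$ otherwise. For any feasible solution, let $u_j=v_j-x_jv_0$ be the component of $v_j$ orthogonal to $v_0$.

**Lemma 2.1** *On an indecomposable instance, every feasible solution of $SDP(s)$ has the following properties.*

1. *$0\le x_j\le1$ and $\|u_j\|^2=x_j(1-x_j)\le1/4$.*
2. *If $i\preceq j$, then $\langle u_i,u_j\rangle=x_j-x_ix_j$ and $\|u_i-u_j\|^2\le x_i-x_j$. In particular, the level sets $\{j:x_j>t\}$ and $\{j:x_j\ge t\}$ are ideals.*
3. *$\sum_j w_jx_j\le\sum_j p_jx_j\le s$.*
4. *If the value is at least $s-\delta$, then $\|\sum_j p_ju_j\|^2\le2\delta$.*

**Proof.** Statements 1 and 2 follow by expanding the inner products, since $\|v_i-v_j\|^2=x_i-x_j$ for $i\preceq j$. Integrating (1) over the level sets gives the first inequality in statement 3. The second follows from (4), because $\sum p_jx_j=\langle v_0,\sum p_jv_j\rangle$. Finally,
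$$\Big\|\sum p_ju_j\Big\|^2\le s^2-\Big(\sum p_jx_j\Big)^2\le2\Big(s-\sum p_jx_j\Big)\le2\delta.\qquad∎$$

Let $OPT$ be the optimal scheduling cost, and define
$$LB=\int_0^1(1-f(s))\,ds,\qquad \mathrm{gain}(I)=w(I)\,(1-p(I)).$$
The next lemma is the link between the two problems used in [22, 13].

**Lemma 2.2** *On an indecomposable instance, $OPT\ge LB\ge1/2$. A schedule that starts with the jobs of an ideal $I$ costs at most $1-\mathrm{gain}(I)$.*

**Proof.** The cost of a schedule is the integral over $s$ of the weight unfinished at time $s$. The finished jobs form an ideal of processing time at most $s$, so their weight is at most $f(s)$, and $f(s)\le s$ by Lemma 2.1. For the second claim, the jobs of $I$ finish by time $p(I)$ and the others by time 1. ∎

The program is strictly feasible for $s>0$: mix the Gram matrices of the empty ideal and of all principal ideals, with most of the mass on the empty ideal. Hence a feasible solution with any prescribed additive error can be computed in polynomial time. As usual, we suppress the finite precision involved in sampling Gaussian variables.

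## 3 Rounding on orders of bounded local width

The linear relaxation has value $s$ on every indecomposable instance. We show that the semidefinite relaxation can come close to $s$ only if a useful ideal can be found.

**Theorem 3.1** *Fix $0<\varepsilon\le1/10$ and let $d$ be sufficiently large in terms of $\varepsilon$. Consider an indecomposable instance of local width at most $d$ and a capacity $s\in[\varepsilon,1-\varepsilon]$. Given a solution of $SDP(s)$ of value at least $s-\delta(s)$, where*
$$\delta(s)=2(1-\varepsilon)^2s(1-s)\,\ell,$$
*one can find an ideal of gain at least $\ell$ in expected time polynomial in the input size and $\log d$.*

The algorithm uses $d$, but it does not need the orientation. For the rest of the section we work under the hypotheses of the theorem and put
$$\sigma^2=s(1-s),\qquad \delta=\delta(s)\le\ell/2,\qquad \Delta=\frac{\delta}{1-\varepsilon}=2(1-\varepsilon)\sigma^2\ell.$$
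We abbreviate $p(\{j:x_j>t\})$ to $p\{x>t\}$, and similarly for other sets.

### 3.1 Two deterministic attempts

The algorithm first examines all level sets of $x$, and stops if one has gain at least $\ell$.

**Lemma 3.1** *Suppose that every level set has gain less than $\ell$. Then the jobs with $|x_j-s|>\sqrt\ell$ have total weight at most $3\sqrt\ell$ and total processing time at most $3\sqrt\ell$. Moreover, one can find an interval $[t_1,t_2]\subseteq[s-\sqrt\ell,s+\sqrt\ell]$ of length at most $\Delta$ such that*
$$M=\{j:t_1\le x_j\le t_2\}$$
*satisfies $w(M)\ge\varepsilon/4$ and $p(M)\ge\varepsilon/4$.*

**Proof.** Put $F(t)=p\{x>t\}$ and $W(t)=w\{x>t\}$. By (1) and Lemma 2.1,
$$F\ge W,\qquad\int_0^1(F-W)\,dt\le\delta. \tag{5}$$
By hypothesis, $W(1-F)<\ell$ everywhere. Draw independent jobs $i$ and $j$ according to $p$ and $w$, respectively. Then
$$\mathbb E|x_i-x_j|=\int_0^1\big[(F-W)+2W(1-F)\big]\,dt\le\delta+2\ell.$$
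Both $\mathbb Ex_i$ and $\mathbb Ex_j$ lie in $[s-\delta,s]$. Jensen's inequality therefore bounds each of $\mathbb E|x_i-s|$ and $\mathbb E|x_j-s|$ by $2\delta+2\ell\le3\ell$. Markov's inequality gives the first claim.

Let $t_1$ be the largest $t$ with $w\{x\ge t\}\ge\varepsilon/2$, and let $t_2$ be the smallest $t$ with $p\{x\le t\}\ge\varepsilon/2$. For large $d$, the first claim places both within $\sqrt\ell$ of $s$.

The ideals $\{x>t_2\}$ and $\{x\ge t_1\}$ have gain less than $\ell$. Hence $w\{x>t_2\}<2\ell/\varepsilon$ and $p\{x<t_1\}<2\ell/\varepsilon$. It follows that $w(M)$ and $p(M)$ are at least $\varepsilon/2-2\ell/\varepsilon\ge\varepsilon/4$. In particular, $t_1\le t_2$.

For $t_1<t<t_2$ we have $W(t)<\varepsilon/2$ and $F(t)>1-\varepsilon/2$. The integrand in (5) is nonnegative, so $(1-\varepsilon)(t_2-t_1)\le\delta$. ∎

Put $c=\ell^{1/4}$. In its second attempt, the algorithm examines for each job $i$ the ideal generated by
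$$J_i=\{j\in M:\langle u_i,u_j\rangle>2c\}.$$
It again stops if one of these has gain at least $\ell$.

**Lemma 3.2** *If both attempts fail, then the pairs $(i,j)\in M\times M$ with $\langle u_i,u_j\rangle\le2c$ satisfy $\sum p_iw_j\ge\varepsilon^2/32$.*

**Proof.** Fix $i$, and let $q$ be the total processing time of the jobs $k$ with $\langle u_i,u_k\rangle\le c$. All these inner products are at least $-1/4$. By statement 4 of Lemma 2.1,
$$(1-q)c-q/4\le\Big\langle u_i,\sum_k p_ku_k\Big\rangle\le\sqrt\ell/2\le c/2.$$
Hence $q\ge c$ once $c\le1/4$.

Suppose that $k\preceq j\in J_i$ and $x_k\le s+\sqrt\ell$. Then $\|u_k-u_j\|^2\le x_k-x_j\le2c^2$. Since $\|u_i\|\le1/2$, this gives $\langle u_i,u_k\rangle>2c-c/\sqrt2>c$.

Thus the ideal generated by $J_i$ omits processing time at least $q-3\sqrt\ell\ge c/2$. Its gain is less than $\ell$, so $w(J_i)\le2\ell/c\le\varepsilon/8$. Consequently $w(M\setminus J_i)\ge\varepsilon/8$. Multiply by $p_i$ and sum over $i\in M$. ∎

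### 3.2 Gaussian rounding

Assume that both attempts fail. Draw a standard Gaussian vector, and let $G_j$ be its inner product with $u_j$. Set
$$a=\sigma\sqrt{(1-\varepsilon/2)\ln\ln d},$$
and define the *early* and *late* jobs by
$$E=\{j\in M:G_j\ge a\},\qquad L=\{i\in M:G_i\le-a\}.$$
We want an ideal that contains most of $E$ and little of $L$. The algorithm computes an ideal $I$ that minimizes
$$\mathrm{loss}(I)=w(E\setminus I)+p(L\cap I).$$
This is a closure problem, solved by one minimum cut [18].

For the analysis, fix an orientation that witnesses local width at most $d$. Call $j\in M$ *unstable* if it has an out-neighbour $i\in M$ with $|G_i-G_j|\ge2a$.

**Lemma 3.3** *Each job of $M$ is unstable with probability at most $6d^{-\varepsilon/3}$.*

**Proof.** By Dilworth's theorem, the out-neighbours of $j$ in $M$ can be covered by $d$ chains. They are all comparable with $j$, so each chain remains a chain when $j$ is added.

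On such a chain, Lemma 2.1 gives
$$\mathbb E\,G_iG_k=\min(x_i,x_k)-x_ix_k.$$
This is the covariance of a Brownian bridge. The variables $G_i$ on the chain therefore have the same joint law as $Z(x_i)-x_iZ(1)$, where $Z$ is a standard Brownian motion on $[0,1]$.

Put $y=2a/(1+\sqrt\Delta)$. If $|G_i-G_j|\ge2a$ for some $i$ on the chain, then
$$\sup_{|t-x_j|\le\Delta}|Z(t)-Z(x_j)|\ge y\qquad\text{or}\qquad|Z(1)|\ge y/\sqrt\Delta.$$
The maximal inequality for Brownian motion, applied to both signs and both time directions, bounds the probability of the first event by $4e^{-y^2/(2\Delta)}$. The second event has probability at most $2e^{-y^2/(2\Delta)}$. For large $d$,
$$\frac{y^2}{2\Delta}=(1-o(1))\,\frac{1-\varepsilon/2}{1-\varepsilon}\,\ln d\ge(1+\varepsilon/3)\ln d.$$
A union bound over the $d$ chains completes the proof. ∎

**Proof of Theorem 3.1.** Consider a pair $(i,j)$ counted in Lemma 3.2. The variables $G_i$ and $G_j$ have variances $\sigma^2+o(1)$ and covariance at most $2c=o(1)$.

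By Slepian's inequality, raising the covariance to $2c$ can only decrease $\Pr[G_j\ge a,\ G_i\le-a]$. At that covariance, since $a\to\infty$, the joint density on the square $[a,a+1]\times[-a-1,-a]$ is at least
$$\exp\big(-(1+o(1))\,a^2/\sigma^2\big)=(\ln d)^{-1+\varepsilon/2-o(1)}.$$
The estimate is uniform in the pair and in $s\in[\varepsilon,1-\varepsilon]$. Therefore
$$\mathbb E\,[w(E)\,p(L)]\ge\frac{\varepsilon^2}{32}\,(\ln d)^{-1+\varepsilon/2-o(1)}.$$

If a late job precedes an early job, the tail of the corresponding oriented edge is unstable. So the ideal generated by the stable early jobs contains no stable late job. Its loss is at most $w(U)+p(U)$, where $U$ is the set of unstable jobs. By Lemma 3.3, the computed ideal satisfies $\mathbb E\,\mathrm{loss}(I)\le12d^{-\varepsilon/3}$.

Finally,
$$\mathrm{gain}(I)\ge w(E\cap I)\,p(L\setminus I)\ge w(E)\,p(L)-\mathrm{loss}(I).$$
For large $d$ the expected gain is thus at least $2\ell$. The gain never exceeds 1, so it is at least $\ell$ with probability at least $\ell$. We repeat until this happens, which takes at most $1/\ell$ trials in expectation. ∎

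## 4 Applications to scheduling

We use Sidney's decomposition [21] (see also [8]). Repeatedly removing an ideal with the largest ratio of weight to processing time divides the jobs into blocks. The blocks can be computed in polynomial time, and some optimal schedule processes them consecutively in this order. An $\alpha$-approximation for each block therefore gives an $\alpha$-approximation for the whole instance.

**Theorem 4.1** *For every $\varepsilon'>0$ and all sufficiently large $d$, the problem $1|prec|\sum w_jC_j$ on orders of local width at most $d$ has a randomized algorithm that always returns a schedule of cost at most*
$$\Big(2-\big(\tfrac43-\varepsilon'\big)\frac{\ln\ln d}{\ln d}\Big)\,OPT.$$
*Its expected running time is polynomial in the input size and $\log d$. On an indecomposable instance, the guarantee holds with $LB$ in place of $OPT$.*

**Proof.** A block with zero weight or zero processing time can be scheduled in any feasible order. Every other block is indecomposable after scaling, and its local width is at most $d$. It suffices to prove the last statement.

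Let $\varepsilon=\min(\varepsilon'/5,1/10)$ and $K=\lceil\ell^{-2}\rceil$. Solve $SDP(s)$ to within $\ell^2$ for every multiple $s$ of $1/K$ in $[\varepsilon,1-\varepsilon]$.

*Case 1.* Some computed solution has value at least $s-\delta(s)$. We apply Theorem 3.1 and schedule the resulting ideal first. By Lemma 2.2 the cost is at most $1-\ell\le(2-2\ell)LB$.

*Case 2.* No computed solution has such a value. We return any feasible schedule, which costs at most 1. Since $f$ is nondecreasing,
$$f(s)\le s-\delta(s)+O(\ell^2)\quad\text{for all } s\in[\varepsilon,\,1-\varepsilon-1/K].$$
Elsewhere we use $f(s)\le s$. As $\int_\varepsilon^{1-\varepsilon}s(1-s)\,ds\ge1/6-\varepsilon^2$, for large $d$ we obtain
$$LB\ge\tfrac12+2(1-\varepsilon)^2\big(\tfrac16-\varepsilon^2\big)\ell-O(\ell^2)\ge\tfrac12+\big(\tfrac13-\varepsilon\big)\ell.$$
Hence $1/LB\le2-(4/3-5\varepsilon)\ell$ for large $d$. ∎

## 5 The limits of the relaxation

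The lower bounds in this section and the next share one construction. For large $d$, put
$$g=\frac1{\ln d\,\ln\ln d},\qquad \xi=\frac{\ln d}{d}.$$
Choose a rational $\theta=(2+o(1))\ell$ such that
$$(g/4)^{2/\theta}\ge4\xi. \tag{6}$$
This is possible because $\ln(4/g)=(1+o(1))\ln\ln d$ and $\ln(1/(4\xi))=(1-o(1))\ln d$. Put $\rho=1-\theta/2$.

Let $(Y,X)$ be a pair of random variables with finite ranges. Draw $Y$, and then draw $X^1,\dots,X^d$ independently from the conditional law of $X$ given $Y$. The instance $\mathcal I(Y,X)$ has two kinds of jobs.

- Each value of $X$ is a *red* job. Its processing time is its probability, and its weight is zero.
- Each value $(y,x^1,\dots,x^d)$ of $(Y,X^1,\dots,X^d)$ is a *blue* job. Its weight is its probability, its processing time is zero, and its predecessors are $x^1,\dots,x^d$.

This is a Red-Blue bipartite instance in the sense of [13], with at most $d$ predecessors per job. It is indecomposable, because every ideal $I$ satisfies $w(I)\le\Pr[X^1\in I]=p(I)$.

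Call the pair *mixing* if, for all sets $E$ and $L$,
$$\Pr[Y\in E]\,\Pr[X\in L]\ge g\quad\Longrightarrow\quad\Pr[Y\in E,\ X\in L]>\xi.$$

**Lemma 5.1** *If $(Y,X)$ is mixing, then $\mathcal I(Y,X)$ has $OPT\ge1-g\ln(e/g)-1/d=1-o(\ell)$.*

**Proof.** Fix a schedule and a time $t<1$. The set $L$ of unfinished red jobs has $p(L)\ge1-t$. Let
$$E=\{y:\Pr[X\in L\mid Y=y]\le\xi\}.$$
Then $\Pr[Y\in E,X\in L]\le\xi$, so $\Pr[Y\in E]<g/(1-t)$.

The blue jobs with $y\notin E$ and no predecessor in $L$ have total weight at most $(1-\xi)^d\le1/d$. The weight finished at time $t$ is therefore at most $\min(1,g/(1-t))+1/d$. Integrate over $t$. ∎

We use the following consequence of Borell's reverse hypercontractive inequality [7] (see [17]). If $Y$ and $X$ are $\rho$-correlated uniform points of $\{-1,1\}^n$, or $\rho$-correlated standard Gaussians, then
$$\Pr[Y\in E,\ X\in L]\ge\big(\Pr[Y\in E]\,\Pr[X\in L]\big)^{1/(1-\rho)}. \tag{7}$$
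For our choice of $\rho$ the exponent is $2/\theta$.

**Theorem 5.1** *Over indecomposable instances with at most $d$ predecessors per job, the supremum of $OPT/LB$ is $2-(4/3+o(1))\ell$.*

**Proof.** Theorem 4.1 gives the upper bound. For the lower bound, let $Y$ and $X$ be $\rho$-correlated uniform points of $\{-1,1\}^n$, with $n$ large in terms of $d$. The pair is mixing by (6) and (7), so $OPT\ge1-o(\ell)$.

Write $\hat x=x/\sqrt n$. For a blue job, let $\Gamma$ be the Gram matrix of $\hat x^1,\dots,\hat x^d$. As $n\to\infty$, it converges in probability to the matrix with diagonal entries 1 and all other entries $\rho^2$. For this limiting matrix,
$$\mathbf 1^T\Gamma^{-1}\mathbf 1=\frac{d}{1-\rho^2+d\rho^2}<\rho^{-2}.$$
Call a blue job *good* if its $\Gamma$ is invertible and $\mathbf 1^T\Gamma^{-1}\mathbf 1\le\rho^{-2}$. For large $n$, the good jobs have weight at least $1-1/d$.

Fix $s\in(0,1)$, and put
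$$\theta'=\frac{\theta}{1-\theta},\qquad t=s-\theta's(1-s),\qquad r=\sqrt{\frac{t(1-s)}{s(1-t)}}.$$
Then $r^2=1-\theta'/(1+\theta's)\le1-\theta\le\rho^2$.

For a good job, the shortest vector that has inner product $r$ with each $\hat x^k$ has squared norm $r^2\,\mathbf 1^T\Gamma^{-1}\mathbf 1\le1$. Add a component in a new direction to make it a unit vector $b$. With $v_0$ orthogonal to all these vectors, assign

- $sv_0+\sqrt{s(1-s)}\,\hat x$ to each red job $x$;
- $tv_0+\sqrt{t(1-t)}\,b$ to each good blue job;
- $0$ to every other blue job.

Constraint (2) is immediate. Constraint (3) holds because the inner product of a good job with each predecessor is $st+t(1-s)=t$. Constraint (4) holds because $\sum p_jv_j=sv_0$.

Thus $f(s)\ge s-\theta's(1-s)-1/d$, and
$$LB\le\tfrac12+\tfrac{\theta'}6+\tfrac1d=\tfrac12+\big(\tfrac13+o(1)\big)\ell.$$
Dividing the bound on $OPT$ by this gives the result. ∎

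## 6 Hardness of approximation

We identify a regular weighted graph on a vertex set $V$ with its symmetric random-walk matrix $H$. Means and inner products on $V$ are taken with respect to the uniform measure. The expansion $\Phi(S)$ is the probability that one step from a random vertex of $S$ leaves $S$.

**Small-Set Expansion Hypothesis** [19]. *For every $\eta>0$ there is a $\mu>0$ for which it is NP-hard to distinguish the following cases.*

- *YES: some $S\subseteq V$ with $|S|=\mu|V|$ has $\Phi(S)\le\eta$.*
- *NO: every $S\subseteq V$ with $|S|=\mu|V|$ has $\Phi(S)\ge1-\eta$.*

We may assume that $\mu|V|$ is an integer and at least 2.

For a function $h$ on a product probability space, let $h=\sum_Th^T$ be its Efron–Stein decomposition, and put
$$\mathrm{Inf}_r^{\le D}(h)=\sum_{T\ni r,\ |T|\le D}\|h^T\|^2.$$
This quantity is convex in $h$. For $[0,1]$-valued $h$ it is at most 1, and its sum over $r$ is at most $D$.

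The next statement is Mossel's theorem [16, Theorem 1.14 and Proposition 1.15], with the Gaussian probability in it bounded by (7).

**Theorem 6.1** [16] *Fix a distribution on pairs from two finite sets, with maximal correlation at most $\rho<1$, and let $\xi>0$. There are $\tau>0$ and $D$ such that the following holds for every $R$. Let $(z,z')$ consist of $R$ independent pairs from this distribution, and let $e,h$ be $[0,1]$-valued functions. If $\mathrm{Inf}_r^{\le D}(h)\le\tau$ for all $r$, then*
$$\mathbb E[e(z)h(z')]\ge(\mathbb Ee\cdot\mathbb Eh)^{1/(1-\rho)}-\xi.$$

**Theorem 6.2** *Assume the Small-Set Expansion Hypothesis. For every $\varepsilon>0$ and every sufficiently large fixed $d$, it is NP-hard to approximate $1|prec|\sum w_jC_j$ within*
$$2-(2+\varepsilon)\frac{\ln\ln d}{\ln d},$$
*even on Red-Blue bipartite instances in which every job has at most $d$ predecessors.*

### 6.1 The reduction

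Keep $g,\xi,\theta,\rho$ from Section 5. Choose further constants in the following order.

1. Choose positive integers $\lambda,m$ with $\max(e^{-\lambda},\lambda/m)\le1/(3d)$.
2. Choose a rational $0<\beta\le g^2/32$, small enough for Lemma 6.1 below.
3. Put $\kappa=1/(12d^2\lambda)$.
4. Choose $0<\eta\le\kappa$, small enough for Lemma 6.2 below.
5. Take $\mu$ from the hypothesis, and put $R=\lceil\lambda/(\beta\mu)\rceil$.

The first four choices do not depend on $\mu$. We have
$$\lambda\le R\beta\mu\le\lambda+\beta\le2\lambda. \tag{8}$$

Given $H$, perform the following experiment independently for $r=1,\dots,R$.

- Draw $A_r$ uniformly from $V$. With probability $\kappa$ let $A'_r$ be a fresh uniform vertex. Otherwise obtain $A'_r$ by one random step from $A_r$.
- Independently, let $z_r=0$ with probability $1-\beta$, and otherwise draw $z_r$ uniformly from $\{1,\dots,m\}$. Let $z'_r=0$ with probability $\theta$, and otherwise let $z'_r=z_r$.

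Write $[A,z]$ for the *multiset* of the pairs $(A_r,z_r)$ with $z_r\ne0$. Put
$$Y=[A,z],\qquad X=[A',z'].$$
The reduction outputs $\mathcal I(Y,X)$. Since $R$, $m$ and $d$ are constants, it runs in deterministic polynomial time.

### 6.2 Analysis

**Lemma 6.1** *If $\beta$ is sufficiently small, then in the YES case $OPT\le1/(2-\theta)+1/d$.*

**Proof.** Let $S$ be the promised set. Define the *level* of a multiset to be the largest second coordinate among its pairs with first coordinate in $S$, or 0 if there is no such pair. Schedule the red jobs by increasing level, and run each blue job as soon as its predecessors finish.

The level of $X$ can exceed that of $Y$ only if $z_r\ne0$, $A_r\notin S$ and $A'_r\in S$ for some $r$. Since $H$ is symmetric, this has probability at most $R\beta\mu(\eta+\kappa)\le4\lambda\kappa$. So the blue jobs $(y,x^1,\dots,x^d)$ in which some $x^i$ has higher level than $y$ have total weight at most $4d\lambda\kappa=1/(3d)$.

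For $0\le k\le m$, the probabilities that $Y$ and $X$ have level at most $k$ are, respectively,
$$Q_k=\Big(1-\beta\mu\,\frac{m-k}m\Big)^R,\qquad P_k=\Big(1-(1-\theta)\beta\mu\,\frac{m-k}m\Big)^R.$$
Every remaining blue job whose $y$ has level $k$ finishes by time $P_k$. With $Q_{-1}=0$, it follows that
$$OPT\le\sum_{k=0}^m(Q_k-Q_{k-1})P_k+\frac1{3d}.$$

Put $q_k=e^{-\lambda(m-k)/m}$. By (8), as $\beta\to0$ we have $Q_k\to q_k$ and $P_k\to q_k^{1-\theta}$, uniformly in $\mu$. Choose $\beta$ so that the sum is within $1/(3d)$ of its limit.

That limit is an upper Riemann sum for $\int_0^1u^{1-\theta}du=1/(2-\theta)$, with mesh at most $\max(e^{-\lambda},\lambda/m)\le1/(3d)$. The integrand increases from 0 to 1, so the Riemann sum exceeds the integral by at most the mesh. ∎

The next proof adapts the variance estimate and the decoding argument of [19, 20].

**Lemma 6.2** *If $\eta$ is sufficiently small, then in the NO case $(Y,X)$ is mixing.*

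**Proof.** Suppose that $E$ and $L$ satisfy $\Pr[Y\in E]\Pr[X\in L]\ge g$ and $\Pr[Y\in E,X\in L]\le\xi$. For $A\in V^R$ define
$$e_A(z)=\mathbf 1\{[A,z]\in E\},\qquad l_A(z')=\mathbf 1\{[A,z']\in L\},\qquad h_A=\mathbb E[\,l_{A'}\mid A\,].$$
Then $\mathbb E_A\,\mathbb E[e_A(z)h_A(z')]\le\xi$.

*The means depend little on $A$.* For fixed $z$, the function $F_z:A\mapsto e_A(z)$ depends only on the coordinates in the support of $z$. Its component $F_z^T$ therefore vanishes unless $T$ lies in that support. For $T\ne\emptyset$ this has probability at most $\beta$, so the Cauchy–Schwarz inequality gives
$$\|\mathbb E_zF_z^T\|^2\le\beta\,\mathbb E_z\|F_z^T\|^2.$$
Summing over $T\ne\emptyset$ yields $\mathrm{Var}_A(\mathbb Ee_A)\le\beta$. The same argument applies to $h_A$.

Both $\Pr[Y\in E]$ and $\Pr[X\in L]$ are at least $g$. By Chebyshev's inequality, each of $\mathbb Ee_A$ and $\mathbb Eh_A$ falls below half its average with probability at most $4\beta/g^2\le1/8$. Together with Markov's inequality, this shows that at least a quarter of all $A$ satisfy
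$$\mathbb Ee_A\cdot\mathbb Eh_A\ge g/4\qquad\text{and}\qquad\mathbb E[e_A(z)h_A(z')]\le2\xi. \tag{9}$$

*Some coordinate is influential.* We first bound the maximal correlation of $(z_r,z'_r)$. Let $\psi$ be a function on $\{0,\dots,m\}$, shifted so that $\psi(0)=0$. Then $\mathbb E[\psi(z'_r)\mid z_r]=(1-\theta)\psi(z_r)$ and $\mathrm{Var}\,\psi(z'_r)\ge(1-\theta)\mathrm{Var}\,\psi(z_r)$. The maximal correlation is therefore at most $\sqrt{1-\theta}\le\rho$.

Take $\tau$ and $D$ from Theorem 6.1. They do not depend on $\eta$, $\mu$ or $R$. By (6), every $A$ satisfying (9) has a coordinate $r$ with $\mathrm{Inf}_r^{\le D}(h_A)>\tau$.

Define
$$\Lambda(A)=\{r:\mathrm{Inf}_r^{\le D}(l_A)\ge\tau/2\},$$
a set of at most $K=2D/\tau$ coordinates. By convexity, the coordinate just found lies in $\Lambda(A')$ with conditional probability at least $\tau/2$. Hence
$$\sum_{r=1}^R\mathbb E_A\big[\Pr[r\in\Lambda(A')\mid A]^2\big]\ge\tau^2/16.$$
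Because $L$ is a set of multisets, permuting the coordinates of $A$ permutes $\Lambda(A)$ in the same way. All $R$ summands are therefore equal.

*Decoding.* Fix $A_2,\dots,A_R$ so that the first summand, now averaged over $A_1$ alone, is at least $\tau^2/(16R)$. For $v\in V$ put
$$\varphi(v)=\Pr[\,1\in\Lambda(v,A'_2,\dots,A'_R)\,].$$
That summand equals $\|(1-\kappa)H\varphi+\kappa\,\mathbb E\varphi\|^2$, which is at most $\|H\varphi\|^2$. By (8),
$$\|H\varphi\|^2\ge\frac{\tau^2}{16R}\ge\frac{\tau^2\beta}{32\lambda}\,\mu. \tag{10}$$

Next we bound $\mathbb E\varphi$. Let $v$ be uniform. Condition on the set $J\subseteq\{2,\dots,R\}$ of coordinates that received fresh uniform vertices, and on $A'_r$ for $r\notin J\cup\{1\}$. The coordinates in $J\cup\{1\}$ are then exchangeable, so each lies in $\Lambda$ with probability at most $K/(|J|+1)$. As $|J|$ is binomial with parameters $R-1$ and $\kappa$,
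$$\mathbb E\varphi\le\frac K{\kappa R}\le B\mu,\qquad\text{where } B=\Big\lceil\frac{K\beta}{\kappa\lambda}\Big\rceil.$$

Thus $\varphi$ and $H\varphi$ are $[0,1]$-valued functions of mean at most $B\mu$. Over all pairs of such functions, $\langle\varphi_1,H\varphi_2\rangle$ is maximized by the indicators of two sets of size at most $B\mu|V|$.

Split each of these sets into at most $3B$ parts of size at most $\mu|V|/2$. Any two parts lie in a common set $S$ of size $\mu|V|$, and in the NO case $\langle\mathbf 1_S,H\mathbf 1_S\rangle\le\eta\mu$. It follows that
$$\|H\varphi\|^2\le9B^2\eta\,\mu.$$
This contradicts (10) when $\eta<\tau^2\beta/(288\lambda B^2)$, a bound that does not depend on $\mu$. ∎

**Proof of Theorem 6.2.** In the YES case $OPT\le1/(2-\theta)+1/d$, by Lemma 6.1. In the NO case $OPT\ge1-o(\ell)$, by Lemmas 6.2 and 5.1. The quotient of the two bounds is $2-\theta-o(\ell)=2-(2+o(1))\ell$. ∎

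**Corollary 6.1** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\alpha_d$ be the infimum of the ratios achievable in randomized polynomial time for $1|prec|\sum w_jC_j$ with at most $d$ predecessors per job. Then*
$$2-(2+o(1))\frac{\ln\ln d}{\ln d}\ \le\ \alpha_d\ \le\ 2-\big(\tfrac43-o(1)\big)\frac{\ln\ln d}{\ln d}.$$
*The same bounds hold for orders of local width at most $d$.*

## References

[1] C. Ambühl and M. Mastrolilli. Single machine precedence constrained scheduling is a vertex cover problem. *Algorithmica*, 53:488–503, 2009.

[2] C. Ambühl, M. Mastrolilli, N. Mutsanas, and O. Svensson. On the approximability of single-machine scheduling with precedence constraints. *Mathematics of Operations Research*, 36:653–669, 2011.

[3] C. Ambühl, M. Mastrolilli, and O. Svensson. Inapproximability results for sparsest cut, optimal linear arrangement, and precedence constrained scheduling. In *Proceedings of the 48th FOCS*, pages 329–337, 2007.

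[4] P. Austrin, S. Khot, and M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing*, 7:27–43, 2011.

[5] N. Bansal and S. Khot. Optimal long code test with one free bit. In *Proceedings of the 50th FOCS*, pages 453–462, 2009.

[6] É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

[7] C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234, 1982.

[8] C. Chekuri and R. Motwani. Precedence constrained scheduling to minimize sum of weighted completion times on a single machine. *Discrete Applied Mathematics*, 98:29–38, 1999.

[9] J. R. Correa and A. S. Schulz. Single-machine scheduling with precedence constraints. *Mathematics of Operations Research*, 30:1005–1021, 2005.

[10] M. Farhadi, S. Gupta, S. Sun, P. Tetali, and M. C. Wigal. Hardness and approximation of submodular minimum linear ordering problems. *Mathematical Programming*, 208, 2024.

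[11] E. Halperin. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. *SIAM Journal on Computing*, 31:1608–1623, 2002.

[12] D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *Journal of the ACM*, 45:246–265, 1998.

[13] S. G. Kolliopoulos and G. Steiner. Partially ordered knapsack and applications to scheduling. *Discrete Applied Mathematics*, 155:889–897, 2007.

[14] A. Louis, P. Raghavendra, and S. Vempala. The complexity of approximating vertex expansion. In *Proceedings of the 54th FOCS*, pages 360–369, 2013.

[15] P. Manurangsi. Inapproximability of maximum edge biclique, maximum balanced biclique and minimum $k$-cut from the small set expansion hypothesis. In *Proceedings of the 44th ICALP*, 2017.

[16] E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19:1713–1756, 2010.

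[17] E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics*, 154:299–336, 2006.

[18] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22:1268–1272, 1976.

[19] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *Proceedings of the 42nd STOC*, pages 755–764, 2010.

[20] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *Proceedings of the 27th CCC*, pages 64–73, 2012.

[21] J. B. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 23:283–298, 1975.

[22] G. J. Woeginger. On the approximability of average completion time scheduling under precedence constraints. *Discrete Applied Mathematics*, 131:237–252, 2003.
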